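# Worst-case size of mixed-integer convex formulations of the utility-based Gini constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Not-for-profit distribution models often cap the Gini coefficient of the utilities received by $m$ demand regions. When the regions have different weights, the cap is usually written with one absolute value per pair of regions. We ask whether nonlinear convex constraints or integer variables permit a much shorter description that is exact for all real utility levels. For every $m\ge 20$ and every fixed cap in $(0,1)$, we give integer weights of $O(m^2\log m)$ bits with the following property. If a formulation has $k\le m/20-1$ bounded integer variables, and conic constraints whose dimensions or barrier parameters are at most the positive integers $\nu_1,\dots,\nu_N$, then

$$(k+1)\sum_{c=1}^N \nu_c(\nu_c+\log m)\ \ge\ m^2/2000 .$$

For these weights, a second-order cone formulation without integer variables needs $\Omega(m^2/\log m)$ cones, however large the cones are. Without integer variables, the bound is tight up to a logarithmic factor. We also give a formulation with $O(m\log m)$ binary variables and linear inequalities for arbitrary weights. At that number of inequalities, its number of integer variables is optimal in the worst case up to logarithmic factors.

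**Keywords.** location-distribution; Gini index; extended formulation; conic programming; mixed-integer convex programming

## 1 Introduction

An organization that distributes scarce supply must weigh efficiency against fairness. Park and Berenguer (2020) measure unfairness by a utility-based Gini coefficient, in which each demand region is weighted by the utility it would obtain if fully served. They argue that this measure is tractable, and they optimize under a cap on it. Their model represents the cap with two deviation variables for every pair of regions. With 100 regions this makes 9,900 variables, although for a fixed number of facilities and utility breakpoints the rest of the model grows only linearly.

It is natural to ask whether this quadratic growth belongs to the measure or to the way it is written. The coefficient can be evaluated by sorting, in $O(m\log m)$ operations. For equal weights it also has a linear formulation of that size. Moreover, a modeler is not confined to linear inequalities. Current solvers accept convex quadratic constraints, second-order, exponential and power cones, semidefinite blocks and integer variables. The variance, which is also a sum over all pairs, can be capped with a single convex quadratic constraint.

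This paper proves one worst-case lower bound that covers all of these devices. We charge each convex constraint according to its *degree*, an integer upper bound on either its dimension or its barrier parameter. Continuous variables and linear equations are free. Our contributions are the following.

• We construct weights for which every exact formulation with $k\le m/20-1$ bounded integer variables and degrees $\nu_c$ satisfies $(k+1)\sum_c\nu_c(\nu_c+\log m)\ge m^2/2000$ (Theorem 1). The cones may be arbitrary and may be tailored to the instance.

• We determine, for these weights and without integer variables, how many constraints of degree at most $d$ are needed. The answer is $\Theta(m^2/d^2)$ when $\log m\le d\le m$. For constant $d$, it lies between $\Omega(m^2/\log m)$ and $O(m^2)$. Thus the pairwise model cannot be substantially shortened by second-order, exponential or power cones.

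• We show that integer variables do help. For any weights, $O(m\log m)$ binary variables and linear inequalities suffice (Proposition 2). For our weights, any formulation with $O(m\log m)$ constraints of bounded degree needs $\Omega(m/\log^2m)$ integer variables.

• We transfer the bound for formulations without integer variables to the single-machine completion time polytope (Corollary 2).

Section 2 discusses related work, and Section 3 defines the formulations under study. Section 4 contains the constructions and the worst-case analysis. Section 5 draws the consequences for modeling, and Section 6 lists limitations and open questions. Proofs are collected in the Appendix. Logarithms are to base 2.

## 2 Literature review

**Gini constraints in distribution models**

Mandell (1991) places the Gini coefficient in allocation models for public services, and Marsh and Schilling (1994) list analytic tractability among the criteria for choosing an equity measure. Park and Berenguer (2020) extend Mandell's measure to heterogeneous utilities. We study their constraint independently of the algorithm that is later applied to it.

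**Linear extended formulations**

Up to an affine change of coordinates, the numerator of the weighted Gini coefficient is the support function of the completion time polytope studied by Queyranne (1993). This polytope has a linear formulation of quadratic size, due to Wolsey (see Kaibel and Pashkovich 2011). For equal weights it is the permutahedron, for which Goemans (2015) obtains the optimal size $\Theta(m\log m)$ from sorting networks. His face-counting argument gives $\Omega(m\log m)$ linear inequalities for all weights. Brugger (2019) shows that the hyperplane separation bound is trivial for the canonical slack matrix of this polytope.

Our argument starts from slack matrices, as in Yannakakis (1991). It uses the orders of magnitude of their entries, an idea found in the tropical bounds of Shitov (2015) and the self-scaled bounds of Fawzi and Parrilo (2016).

**Conic and mixed-integer formulations**

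Gouveia et al. (2013) extend Yannakakis' factorization theorem to general cones, and Lemma 2 below is a form of one direction of their theorem. Strong semidefinite lower bounds are known for polytopes of NP-hard problems (Fawzi and Parrilo 2013, Lee et al. 2015). Fawzi (2019), Averkov (2019) and Saunderson (2020) show that certain nonpolyhedral sets have no formulation over products of simple cones. Saunderson's obstruction, based on chains of faces, is the closest to ours. It relies on exact zeros in the slack matrix, whereas we must handle entries that are only very small. For this we use a classical bound on barrier parameters (Nesterov 2004). For semidefinite cones, an inequality like our Lemma 1 appears in Lee et al. (2017).

Hildebrand et al. (2017) and Cevallos et al. (2018) bound the number of integer variables in mixed-integer linear formulations of polytopes such as the matching and cut polytopes. The parity step in our Lemma 3 is adapted from the midpoint lemma of Lubin et al. (2022). We know of no published superlinear bound for the Gini constraint that covers general convex constraints or integer variables.

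## 3 Problem formulation

### 3.1 The Gini constraint

Let $w_j>0$ be the maximum utility of demand location $j=1,\dots,m$. Let $r_j\in[0,1]$ be its relative utility, so that it receives utility $w_jr_j$. Write

$$W=\sum_j w_j,\qquad D(r)=\sum_{i<j}w_iw_j|r_i-r_j| .$$

The utility-based Gini coefficient equals $D(r)/(W\sum_jw_jr_j)$.

**Definition 1.** *For $\epsilon\in(0,1)$, the **Gini region** and its **fixed-supply section** are*

$$E=\Big\{r\in[0,1]^m: D(r)\le \epsilon W\sum_j w_jr_j\Big\},\qquad E_1=\Big\{r\in E:\sum_j r_j=1\Big\}.$$

The inequality is constraint (11) of Park and Berenguer (2020), whose parameter equals $\epsilon W$ in our notation. The section $E_1$ arises when a divisible supply is fully distributed among locations with linear utilities, each with demand equal to the supply. Multiplying all weights by a positive constant changes neither set.

### 3.2 Formulations and degrees

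**Definition 2.** *A closed convex cone $K$ in a finite-dimensional space **has degree** $\nu$, a positive integer, if at least one of the following holds:*

*(i) $K$ has dimension at most $\nu$;*

*(ii) $K$ has nonempty interior and a self-concordant barrier with parameter at most $\nu$.*

**Definition 3.** *A **formulation** of $R\subseteq\mathbb R^m$ has variables $r$, any number of continuous variables $y$, and $k$ integer variables $z$ restricted to a finite box. It consists of linear equations and of $N$ constraints*

$$A_c(r,y,z)\in K_c,\qquad c=1,\dots,N,$$

*where $A_c$ is affine and $K_c$ is a closed convex cone of degree $\nu_c$. The set $R$ must consist exactly of those $r$ that extend to a solution.*

All real coefficients are allowed, and the bounds on $z$ are not counted in $N$. Table 1 lists the usual degrees. The barriers are those of Nesterov and Nemirovskii (1994), and the last row follows by homogenization.

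| Constraint | Degree |
|---|---|
| Linear inequality | 1 |
| Second-order cone or convex quadratic constraint, in any number of variables | 2 |
| Three-dimensional exponential or power cone | 3 |
| Semidefinite block of order $d$ | $d$ |
| Any closed convex constraint on $d$ affine expressions | $d+1$ |

Table 1: Degrees of common constraints.

**Example 1.** *The pairwise formulation uses $d_{ij}\ge \pm(r_i-r_j)$ for $i<j$, the bounds $0\le r_j\le1$, and $\sum_{i<j}w_iw_jd_{ij}\le\epsilon W\sum_jw_jr_j$. It has $m^2+m+1$ constraints of degree 1 and no integer variables.*

## 4 Size of exact formulations

We first present two alternatives to the pairwise formulation (§4.1). We then develop tools that apply to arbitrary convex sets (§4.2) and use them to prove the lower bound (§4.3).

### 4.1 Two constructions

The first construction merges many absolute values into one convex constraint.

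**Proposition 1.** *For all weights and every integer $d$ with $3\le d\le m$, the region $E$ has a formulation with no integer variables and $O(m^2/d^2)$ constraints of degree at most $d$.*

The second uses binary variables to sort the locations. It forms cumulative utilities in sorted order and then returns them to the original order, where each one is multiplied by a known constant.

**Proposition 2.** *For all weights, the region $E$ has a formulation with $O(m\log m)$ binary variables and $O(m\log m)$ linear inequalities.*

### 4.2 Tools for lower bounds

A cone of low degree cannot contain many directions that are nearly independent, in the following sense. We write $K^*$ for the dual cone.

**Lemma 1.** *Let $K$ have degree $\nu$. Let $\alpha_1,\dots,\alpha_q\in K$ and $\beta_1,\dots,\beta_q\in K^*$ satisfy $\langle\alpha_a,\beta_a\rangle>0$ for all $a$. Then*

$$\sum_{a=1}^q\frac{\langle\alpha_a,\beta_a\rangle}{\sum_{b=1}^q\langle\alpha_b,\beta_a\rangle}\le\nu .$$

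This inequality is the only property of the degree that the lower bound uses.

**Definition 4.** *A nonnegative square matrix $T$ is **$\nu$-limited** if, for all distinct indices $\tau_1,\dots,\tau_q$ with positive diagonal entries and all $\lambda_1,\dots,\lambda_q>0$,*

$$\sum_{a=1}^q\frac{\lambda_aT(\tau_a,\tau_a)}{\sum_{b=1}^q\lambda_bT(\tau_b,\tau_a)}\le\nu .\tag{1}$$

Multiplying rows by positive numbers preserves this property.

**Lemma 2.** *Let $R\neq\emptyset$ have a formulation with no integer variables and degrees $\nu_1,\dots,\nu_N$, and put $\nu_0=1$. For each $\tau$ in a finite set, let $r^\tau$ lie in the closure of $R$, and let $L_\tau$ be an affine function that is nonnegative on $R$. Then the matrix with entry $L_\tau(r^{\tau'})$ in row $\tau'$ and column $\tau$ equals $T_0+\dots+T_N$, where each $T_c$ is $\nu_c$-limited.*

The next lemma removes the integer variables at a cost that does not depend on their ranges.

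**Lemma 3.** *Let a closed convex set $R$ have a formulation with $k$ integer variables. Take $r^0\in R$ and a nonempty finite indexed family of points $f\in R$. Then the integer variables can be fixed so that the closure of the resulting subset of $R$ contains, for at least a fraction $2^{-k}$ of the family, a point $(1-\lambda)r^0+\lambda f$ with $\lambda\in(0,1]$.*

### 4.3 Worst-case analysis

**The weights.** Fix $\epsilon\in(0,1)$ and $m\ge20$, and put

$$n=\lfloor (m-1)/2\rfloor,\qquad \gamma=m^{-6m},\qquad \xi=\gamma^{2n+1}.$$

There are $n$ *unit* locations of weight 1 and $n$ *small* locations of weights $\gamma^{n+1},\dots,\gamma^{2n}$. The remaining one or two locations have weight $\lceil m/(1-\epsilon)\rceil$. We call these the *hard weights*. After multiplication by $\gamma^{-2n}$ they are integers, with $O(m^2\log m)$ bits for fixed $\epsilon$. The product of two small weights is at most $\xi$, and every small weight $p$ satisfies $\xi\le\gamma p$.

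**Cuts and tests.** Suppose that $k+1\le m/20$, and let $h=\lfloor n/(2k+1)\rfloor$. Since $n\ge 9m/20$,

$$h\ge4\qquad\text{and}\qquad h\ge\frac{9m}{40(k+1)}-1\ge\frac{m}{6(k+1)}.\tag{2}$$

Form disjoint groups $1,\dots,2k+1$. Each contains $h$ unit locations, numbered $1,\dots,h$, and $h$ small locations, numbered $1,\dots,h$ by decreasing weight. All other locations form group 0.

A *cut* is a triple $(t,s,x)$ consisting of a group $t\ge1$, a threshold $s\in\{1,\dots,h\}$ and a pattern $x\in\{0,1\}^h$. It stands for the set that comprises

- all groups numbered above $t$,
- the unit locations $s,\dots,h$ of group $t$, and
- the small locations $i$ of group $t$ with $x_i=1$.

A *test* is a tuple $\tau=(t,s,x,j)$ in which $(t,s,x)$ is a cut and $x_j=0$. We write $p_\tau$ for the weight of small location $j$ of group $t$.

A cut describes an allocation that favors its members and meets the Gini cap with equality. A test pairs this allocation with a valid inequality whose slack is about $p_\tau$. Some constraint of the formulation must account for a noticeable part of that slack. The next lemma records the relevant slacks, and the one after it bounds how many tests a single constraint can serve.

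**Lemma 4.** *For the hard weights, let $E_1$ have a formulation with $k\le m/20-1$ integer variables and degrees $\nu_1,\dots,\nu_N$. Then there is a set of at least $(k+1)h^22^h/8$ tests, and a matrix $M=T_0+\dots+T_N$ indexed by it, with each $T_c$ being $\nu_c$-limited and $\nu_0=1$. For tests $\tau=(t,s,x,j)$ and $\tau'=(t',s',x',j')$ in this set, the following hold.*

**(a)** *$M(\tau,\tau)\ge p_\tau$.*

**(b)** *If $x'=x$, then $M(\tau',\tau)\le m^2p_\tau$. If in addition $t'\ne t$ or $s'>s$, then $M(\tau',\tau)\le m^2\gamma p_\tau$.*

**(c)** *If $(t',s')=(t,s)$, $j<j'$, and $x'$ begins with $x_1\dots x_{j-1}1$, then $M(\tau',\tau)\le m^2\xi$ and $M(\tau,\tau')\le m^2p_\tau$.*

**Lemma 5.** *Let $M$ be a matrix indexed by a set of tests and satisfying (a)–(c). Let $T\le M$ entrywise be $\nu$-limited, where $\nu<m$ is a positive integer. Then at most $3\nu(\nu+\log m)2^h$ tests satisfy $T(\tau,\tau)\ge p_\tau/m^2$.*

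The two factors in this count have different origins. By (b), for a fixed pattern, one constraint serves at most $\nu$ pairs $(t,s)$. By (c), for a typical pattern, it serves $O(\nu+\log m)$ indices $j$ within each pair. Comparing the counts in Lemmas 4 and 5 gives the main result.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $m\ge20$, and take the hard weights. Every formulation of $E$ or of $E_1$ with $k\le m/20-1$ integer variables and degrees $\nu_1,\dots,\nu_N$ satisfies*

$$(k+1)\sum_{c=1}^N\nu_c(\nu_c+\log m)\ \ge\ \frac{m^2}{2000}.$$

## 5 Modeling implications

### 5.1 Impact of convex constraints and of integer variables

The following statements are immediate from Theorem 1, Proposition 1 and Table 1.

**Corollary 1.** *Take the hard weights and consider formulations of $E$.*

1. *Without integer variables, at least $m^2/(2000\,d(d+\log m))$ constraints of degree at most $d$ are needed. For $\log m\le d\le m$, the minimum number is $\Theta(m^2/d^2)$.*
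2. *Without integer variables, any combination of linear inequalities, convex quadratic constraints, second-order cones of any dimensions, and three-dimensional exponential and power cones has $\Omega(m^2/\log m)$ constraints.*
3. *With $O(m\log m)$ constraints of bounded degree, $\Omega(m/\log^2m)$ integer variables are needed, whatever their finite ranges.*

Parts 1 and 2 also apply to a mixed-integer formulation whose continuous relaxation still describes $E$, once the bounds on its integer variables are counted. For the hard weights and large $m$, a modeler who uses standard cones must therefore choose between a nearly quadratic model and an inexact relaxation. Table 2 summarizes the bounds.

| Setting | Quantity | Lower bound (hard weights) | Upper bound (all weights) |
|---|---|---|---|
| No integer variables, bounded degree | Constraints | $\Omega(m^2/\log m)$ | $O(m^2)$ |
| No integer variables, degree at most $d$, $\log m\le d\le m$ | Constraints | $\Omega(m^2/d^2)$ | $O(m^2/d^2)$ |
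| $O(m\log m)$ constraints of bounded degree | Integer variables | $\Omega(m/\log^2m)$ | $O(m\log m)$ |

Table 2: Size of exact formulations of the Gini region.

### 5.2 Application to single-machine scheduling

Regard $w_j$ as the processing time of job $j$. An order $\pi$ gives completion times $C^\pi_j=w_j+\sum_{i\text{ before }j}w_i$. The completion time polytope is the convex hull of the vectors $C^\pi$.

**Corollary 2.** *With the hard weights as processing times, every formulation of the completion time polytope without integer variables satisfies $\sum_c\nu_c(\nu_c+\log m)\ge m^2/2000$.*

This polytope is combinatorially equivalent to the permutahedron, for which $O(m\log m)$ linear inequalities suffice. Nevertheless, it needs $\Omega(m^2/\log m)$ second-order cones.

## 6 Concluding remarks

In the worst case, the nearly quadratic size of the utility-based Gini constraint belongs to the measure itself. Convex constraints of bounded degree save at most a logarithmic factor over the pairwise model. A model of nearly linear size exists, but it requires a nearly linear number of integer variables.

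The result has limits. The hard weights span an exponential range, so the theorem makes no claim about typical population data. It concerns formulations that are exact for real utility levels, rather than approximate ones or ones that are exact only on a grid. It measures size and does not predict solver time.

Two questions remain open. The first is whether the term $\log m$ can be removed for general cones of small degree. The second is whether the dependence $m^2/k$ is attained, up to logarithms, for intermediate numbers $k$ of integer variables.

## Appendix

### A1. Proofs

*Proof of Proposition 1.* Partition the locations into $O(m/d)$ classes of size at most $\lfloor(d-1)/2\rfloor$. For each unordered pair of classes, including a class paired with itself, introduce a variable. Require it to be at least the sum of the terms of $D(r)$ that belong to that pair. This is a closed convex cone constraint of dimension at most $d$. The bounds $0\le r_j\le1$ of one class form a further constraint of degree at most $d$. Finally, require the sum of the new variables to be at most $\epsilon W\sum_jw_jr_j$. □

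*Proof of Proposition 2.* Take a sorting network on $m$ wires with $O(m\log m)$ comparators (Ajtai et al. 1983). Give each comparator a binary variable $z$, and put $H=2W+1$. To *route* a vector through the network, impose at every comparator, with inputs $\alpha,\alpha'$ and outputs $\beta,\beta'$,

$$\beta+\beta'=\alpha+\alpha',\qquad|\beta-\alpha|\le Hz,\qquad|\beta-\alpha'|\le H(1-z).$$

These constraints keep the two values in place if $z=0$ and exchange them if $z=1$. They can be satisfied whenever the entries of the vector differ by at most $H$.

Using the same binary variables, route $r$ to $\hat r$, route $(w_jr_j)_j$ to $\hat u$, and route a new vector $g$ to $\hat g$. Impose

$$0\le r_j\le1,\qquad \hat r_1\le\dots\le\hat r_m,\qquad\hat g_a=\sum_{b>a}\hat u_b-\sum_{b<a}\hat u_b .$$

In every solution, the binary variables define an order that sorts $r$, and

$$g_j=\sum_{i\text{ after }j}w_ir_i-\sum_{i\text{ before }j}w_ir_i .$$

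Hence $\sum_jw_jg_j=\sum_{i\text{ before }j}w_iw_j(r_j-r_i)=D(r)$. Conversely, every $r\in[0,1]^m$ extends to a solution: run the network on $r$, and note that $|g_j|\le W$. Adding $\sum_jw_jg_j\le\epsilon W\sum_jw_jr_j$ gives a formulation of $E$. □

*Proof of Lemma 1.* Suppose first that $\dim K\le\nu$. The matrix with entries $\langle\alpha_b,\beta_a\rangle/\sum_{b'}\langle\alpha_{b'},\beta_a\rangle$ is stochastic and has rank at most $\nu$. It has at most $\nu$ nonzero eigenvalues, each of modulus at most 1. Its trace, which is the sum in the lemma, is therefore at most $\nu$.

For the barrier case we use the following result (Nesterov 2004, Theorem 4.3.1). Let $Q$ be a closed convex set with an interior point $\bar\alpha$ and recession directions $\alpha_1,\dots,\alpha_q$. Suppose that positive numbers $\rho_a,\sigma_a$ satisfy $\bar\alpha-\sigma_a\alpha_a\notin\operatorname{int}Q$ for all $a$, and $\bar\alpha-\sum_a\rho_a\alpha_a\in Q$. Then every self-concordant barrier for $Q$ has parameter at least $\sum_a\rho_a/\sigma_a$.

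Take $Q=K$, a point $e\in\operatorname{int}K$ and $\delta>0$, and set

$$\bar\alpha=\delta e+\sum_b\alpha_b,\qquad\rho_a=1,\qquad\sigma_a=\frac{\langle\bar\alpha,\beta_a\rangle}{\langle\alpha_a,\beta_a\rangle}.$$

The nonzero functional $\beta_a\in K^*$ vanishes at $\bar\alpha-\sigma_a\alpha_a$, so this point is not interior to $K$. Thus $\sum_a1/\sigma_a\le\nu$. Let $\delta\to0$. □

*Proof of Lemma 2.* Collect all variables in a vector $y$. Homogenize all affine maps and all $L_\tau$ with a new coordinate $y_0$, so that the original problem is the slice $y_0=1$. Add $y_0\ge0$ as constraint $c=0$, with $K_0=\mathbb R_+$. Let $\mathcal C$ be the resulting cone of solutions.

Each $L_\tau$ is nonnegative on $\mathcal C$. For $y_0>0$ this follows by scaling. A point of $\mathcal C$ with $y_0=0$ is a recession direction of the nonempty original feasible set, on which $L_\tau$ is bounded below.

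Consider the functionals $\sum_{c=0}^N\langle A_c(\cdot),\beta_c\rangle$ with $\beta_c\in K_c^*$, plus arbitrary linear combinations of the equations. They form a convex cone whose dual is $\mathcal C$. By the bipolar theorem, each $L_\tau$ is a limit of such functionals.

Approximate every $r^{\tau'}$ by the projection of a feasible point $y^{\tau'}$. Then approximate every $L_\tau$ by a functional as above, with multipliers $\beta^\tau_c$. The equations vanish at feasible points, so the matrices

$$T_c(\tau',\tau)=\langle A_c(y^{\tau'}),\beta_c^\tau\rangle,\qquad c=0,\dots,N,$$

have a sum that is arbitrarily close to the matrix in the lemma. Each $T_c$ is nonnegative. It is $\nu_c$-limited by Lemma 1, applied with $\alpha_a=\lambda_aA_c(y^{\tau_a})$.

Along a sequence of improving approximations, the $T_c$ are bounded because they are nonnegative and their sum converges. Pass to a convergent subsequence. Inequality (1) holds in the limit, since it is required only where the limiting diagonal entries are positive. □

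*Proof of Lemma 3.* For an integer vector $z$ in the box, let $P_z\subseteq R$ be the closure of the set obtained by fixing the integer variables to $z$. Say that $z$ *covers* $f$ if $P_z$ contains both $r^0$ and a point $(1-\lambda)r^0+\lambda f$ with $\lambda\in(0,1]$. Let $F_z$ be the set of members of the family that $z$ covers.

Every member is covered. Indeed, the segment from $r^0$ to $f$ lies in the union of the finitely many closed sets $P_z$. One of them contains points of the segment with $\lambda\to0$, and hence also contains $r^0$.

For each distinct inclusion-maximal set among the $F_z$, choose one corresponding $z$. Suppose two chosen vectors $z\ne z'$ are congruent modulo 2. Their midpoint $z''$ is an integer vector in the box, and convexity gives $P_{z''}\supseteq(P_z+P_{z'})/2$. Both $P_z$ and $P_{z'}$ contain $r^0$, so $F_{z''}\supseteq F_z\cup F_{z'}$. This contradicts maximality.

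There are thus at most $2^k$ maximal sets. Together they contain the whole family, so one of them contains at least a fraction $2^{-k}$ of it. □

*Proof of Lemma 4.* **Step 1: points and inequalities.** For an order $\pi$ of the locations, define the linear function

$$L_\pi(r)=\frac12\Big(\epsilon W\sum_jw_jr_j-\sum_{i\text{ before }j}w_iw_j(r_j-r_i)\Big).$$

It can be rewritten as

$$L_\pi(r)=\frac12\Big(\epsilon W\sum_jw_jr_j-D(r)\Big)+\sum_{i\text{ before }j}w_iw_j\max\{r_i-r_j,0\},\tag{3}$$

so it is nonnegative on $E$.

Let $S$ be a nonempty set of unit and small locations. Its total weight satisfies $w(S)\le m\le(1-\epsilon)W$. Put

$$v(S)=\mathbf 1_S+\frac{w(S)\big((1-\epsilon)W-w(S)\big)}{\epsilon W^2}\,\mathbf 1\ \ge\ 0 .$$

Then $D(v(S))=w(S)(W-w(S))=\epsilon W\sum_jw_jv_j(S)$. Call $(i,j)$ an *inversion* of $(S,\pi)$ if $i\in S$, $j\notin S$, and $i$ comes before $j$. By (3),

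$$L_\pi(v(S))=I(S,\pi):=\sum_{\text{inversions }(i,j)}w_iw_j.\tag{4}$$

Since $D$ is convex and positively homogeneous, every positive combination of vectors $v(S)$ lies in $E_1$ once it is *normalized* to have coordinate sum 1.

**Step 2: fixing the integer variables.** Let $S_0$ be the union of groups $1,\dots,2k+1$, and let $r^0$ be the normalization of $v(S_0)$. Put $\eta=\xi/(mW^2)$. To every sequence $(S_1,\dots,S_{k+1})$ of cuts in distinct groups, assign the normalization $f$ of $\sum_{i=1}^{k+1}\eta^iv(S_i)$.

Apply Lemma 3 to this family, and fix the integer variables accordingly. Let $P$ be the closure of the resulting set. Call a sequence *good* if $P$ contains a point $(1-\lambda)r^0+\lambda f$ with $\lambda\in(0,1]$. At least a fraction $2^{-k}$ of the sequences are good.

There is an initial segment $(S_1,\dots,S_g)$, with $0\le g\le k$, such that more than half of the cuts in the remaining groups extend it to an initial segment of a good sequence. Otherwise, choosing the $k+1$ cuts uniformly one after another would produce a good sequence with probability at most $2^{-(k+1)}$.

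Fix such a segment. Call the remaining $2k+1-g\ge k+1$ groups *free*, and call the extending cuts *available*. We use all tests whose cut is available.

To count them, choose a cut in the free groups uniformly, and let $Z$ be the number of zeros in its pattern. This variable is symmetric about $h/2$ and has variance $h/4$. Since $h\ge4$,

$$\mathbb E[Z\,\mathbf 1_{\text{available}}]\ge\frac h4-\frac12\,\mathbb E\Big|Z-\frac h2\Big|\ge\frac h4-\frac{\sqrt h}4\ge\frac h8 .$$

There are at least $(k+1)h2^h$ cuts in the free groups, which gives the stated number of tests.

**Step 3: the matrix.** For a test $\tau=(t,s,x,j)$, let $S_\tau$ be its cut. Define an order $\pi_\tau$ that lists the groups $0,1,\dots,2k+1$ consecutively. Group 0 is ordered arbitrarily. In the group of $S_i$, for $1\le i\le g$, the nonmembers of $S_i$ come first. In a free group other than $t$, the small locations with $x_i=0$ come first, then the unit locations in increasing order, and then the small locations with $x_i=1$. Group $t$ is listed as follows, with unit locations in increasing order:

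1. the small locations $i<j$ with $x_i=0$;
2. the unit locations $1,\dots,s-1$;
3. all small locations $i>j$;
4. the unit location $s$;
5. the small location $j$;
6. the unit locations $s+1,\dots,h$;
7. the small locations $i<j$ with $x_i=1$.

By construction, $I(S_i,\pi_\tau)=0$ for $0\le i\le g$.

For each test $\tau'$, choose a good sequence that begins with $S_1,\dots,S_g,S_{\tau'}$. Let $r^{\tau'}\in P$ be a corresponding point. By (4), $L_{\pi_\tau}(r^{\tau'})$ equals a positive number depending only on $\tau'$, multiplied by

$$M(\tau',\tau):=I(S_{\tau'},\pi_\tau)+e(\tau',\tau),\qquad0\le e(\tau',\tau)\le k\eta W^2\le\xi .$$

Here $e$ collects the contributions of the later cuts in the sequence. Lemma 2, followed by row scaling, gives the decomposition $M=T_0+\dots+T_N$.

**Step 4: the entries.** All inversions of $(S_{\tau'},\pi_\tau)$ lie inside group $t'$. No two unit locations form an inversion, and an inversion of two small locations contributes at most $\xi$. Call a small location *misplaced* if it forms an inversion with a unit location. There are at most $m^2/2$ pairs of locations, so

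$$M(\tau',\tau)\le m^2\max\big(\{\xi\}\cup\{\text{weights of misplaced locations}\}\big).\tag{5}$$

For (a), unit location $s$ belongs to $S_\tau$ and precedes small location $j$, which does not. This inversion contributes $p_\tau$.

For (b), let $x'=x$. If $t'\neq t$, no location is misplaced, and $\xi\le\gamma p_\tau$. If $t'=t$, no small location $i<j$ is misplaced, so (5) gives $m^2p_\tau$. If moreover $s'>s$, then small location $j$ and the unit locations $1,\dots,s$ that precede it are all outside $S_{\tau'}$. Hence $j$ is not misplaced either, and (5) gives $m^2\gamma p_\tau$.

For (c), first consider $(S_{\tau'},\pi_\tau)$. The small locations $i<j$ are not misplaced, because $x'_i=x_i$. The small locations $i>j$ follow all unit nonmembers and precede all unit members, so they are not misplaced. Small location $j$ is a member, as are all unit locations after it. Thus (5) gives $m^2\xi$.

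Now consider $(S_\tau,\pi_{\tau'})$. No small location $i<j$ is misplaced, because $i<j'$ and $x_i=x_i'$. Thus (5), with the two tests exchanged, gives $M(\tau,\tau')\le m^2p_\tau$. □

*Proof of Lemma 5.* Call a test *served* if $T(\tau,\tau)\ge p_\tau/m^2$. For a list of tests $\tau_1,\dots,\tau_q$, abbreviate $p_a=p_{\tau_a}$.

**Step 1: separated lists are short.** Call a list of $q\le m$ distinct served tests *separated* if there are $\lambda_1,\dots,\lambda_q>0$ with

$$\lambda_bM(\tau_b,\tau_a)\le m^{-4}\lambda_ap_a\qquad\text{for all }a\ne b.\tag{6}$$

For such a list,

$$\sum_{b\ne a}\lambda_bT(\tau_b,\tau_a)\le m^{-3}\lambda_ap_a\le\lambda_aT(\tau_a,\tau_a)/m .$$

Inequality (1) gives $\nu\ge q/(1+1/m)>q-1$. Hence no list of length $\nu+1\le m$ is separated.

**Step 2: for each pattern, served tests occur for at most $\nu$ pairs $(t,s)$.** Suppose instead that $\nu+1$ served tests have the same pattern and distinct pairs $(t,s)$. List them by nondecreasing $s$, and put $\lambda_a=m^{6a}$.

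If $b<a$, the first bound of (b) gives

$$\lambda_bM(\tau_b,\tau_a)\le m^{-6}\lambda_a\cdot m^2p_a .$$

If $b>a$, then $\tau_b$ has a different group or a larger threshold than $\tau_a$. The second bound of (b) gives

$$\lambda_bM(\tau_b,\tau_a)\le m^{6(m-1)}\lambda_a\cdot m^2\gamma p_a .$$

Both right-hand sides equal $m^{-4}\lambda_ap_a$. The list is therefore separated, contrary to Step 1.

**Step 3: few marked prefixes are followed by a 1.** Fix $(t,s)$. Call a binary string *marked* if it equals $x_1\dots x_{j-1}$ for some served test $(t,s,x,j)$. We claim that, in any $y\in\{0,1\}^h$, at most $\nu$ marked prefixes are followed by a 1.

Otherwise, choose served tests $\tau_1,\dots,\tau_{\nu+1}$ for $\nu+1$ such prefixes, in order of increasing length. The pattern of a later test begins with the prefix of any earlier test, followed by a 1. Thus (c) applies to every pair. Put $\lambda_a=m^{6a}/p_a$, so that the right-hand side of (6) is $m^{6a-4}$. Then

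$$\begin{aligned}
\lambda_bM(\tau_b,\tau_a)&\le m^{6b+2}\le m^{6a-4}&&\text{if }b<a,\\
\lambda_bM(\tau_b,\tau_a)&\le m^{6b+2}\,\xi/p_b\le m^{6m+2}\gamma=m^2\le m^{6a-4}&&\text{if }b>a.
\end{aligned}$$

Again the list is separated, which proves the claim.

**Step 4: counting.** Choose $y\in\{0,1\}^h$ uniformly. Let $\kappa_{t,s}(y)$ be its number of marked prefixes for the pair $(t,s)$. Reveal the bits of $y$ in order, and maintain a product that starts at 1. After each marked prefix, multiply it by $3/2$ if the next bit is 0 and by $1/2$ if the next bit is 1.

Each factor has conditional mean 1, so the final product has mean 1. By Step 3, it is at least $(3/2)^{\kappa_{t,s}(y)}3^{-\nu}$. Hence $\mathbb E[(3/2)^{\kappa_{t,s}}]\le3^\nu$. There are at most $m$ pairs $(t,s)$, so Jensen's inequality yields

$$\mathbb E\Big[\max_{t,s}\kappa_{t,s}\Big]\le\frac{\log(m3^\nu)}{\log(3/2)}\le3(\nu+\log m).$$

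By Step 2, at most $\nu\max_{t,s}\kappa_{t,s}(y)$ served tests have pattern $y$. Summing over the $2^h$ patterns proves the lemma. □

*Proof of Theorem 1.* Adding one equation turns a formulation of $E$ into a formulation of $E_1$, so it suffices to treat $E_1$. We have $N\ge1$, because a bounded infinite set is not a finite union of affine subspaces. We may assume that $N+1\le m^2$ and that every $\nu_c<m$, since otherwise the claim is immediate.

Take the tests and matrices of Lemma 4. Nonnegativity gives $T_c\le M$ for every $c$. By (a), each test $\tau$ satisfies $T_c(\tau,\tau)\ge p_\tau/m^2$ for some $c$. Lemma 5 therefore gives

$$3\sum_{c=0}^N\nu_c(\nu_c+\log m)\ge\frac{(k+1)h^2}{8}.$$

The term $c=0$ is at most the term $c=1$. Using (2), we conclude that

$$\sum_{c=1}^N\nu_c(\nu_c+\log m)\ge\frac{(k+1)h^2}{48}\ge\frac{m^2}{1728(k+1)}.\qquad\square$$

*Proof of Corollary 2.* For every set $S$ and order $\pi$,

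$$I(S,\pi)=\sum_{j\notin S}w_jC^\pi_j-\frac12\Big(\big(W-w(S)\big)^2+\sum_{j\notin S}w_j^2\Big).$$

The right-hand side defines an affine function of the completion times that is nonnegative on the polytope.

Take $k=0$, use all $h^22^{h-1}$ tests, and put $M(\tau',\tau)=I(S_{\tau'},\pi_\tau)$. Step 4 of the proof of Lemma 4 shows that $M$ satisfies (a)–(c). Apply Lemma 2 to the points $C^{\pi_\tau}$ and the affine functions above. It writes the transpose of $M$ as a sum of $\nu_c$-limited matrices.

Lemma 5 remains valid when the transpose of $T$ is $\nu$-limited, because this hypothesis enters only in Step 1 of its proof. Indeed, if (6) holds, the multipliers $\lambda_a'=1/(\lambda_ap_a)$ satisfy

$$\lambda'_aM(\tau_b,\tau_a)\le m^{-4}\lambda'_bp_b\qquad\text{for all }a\ne b,$$

which is (6) for the transpose of $M$. The count in the proof of Theorem 1 now applies with $k=0$. □
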